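# Deconvolving the Shape of a Positive Definite Matrix After Many Isotropic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random $m\times m$ positive definite matrix of determinant one, $m\ge2$, is composed with $t$ independent errors, and its density is to be estimated from $n$ copies of the result. The error law is known and orthogonally invariant, and has a density and a finite second logarithmic moment. We show that estimation in $L^2$, uniformly over a Sobolev ball of order greater than half the dimension, is possible if and only if $t=o((\log n)^3)$. No support or tail condition is placed on the unknown density. When also $t\ge c\log n$, we find the exact asymptotic minimax risk, which does not depend on the error law. By contrast, the spectral cut-off estimator requires $t=o(\log n)$. Under Gaussian errors, so does every estimator if the determinant is to be recovered as well.

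## 1 Introduction

Errors on positive definite matrices can accumulate. In the standard model of a long transmission line, each random inhomogeneity contributes one more matrix to a composition [17], so the number of errors grows with the length of the line. We ask how many errors can be undone with a sample of size $n$. Our main target is the density of the *shape* $w/|w|^{1/m}$ of a matrix $w$. In diffusion tensor imaging, the shape is the part of the tensor that records anisotropy and orientation.

Kim and Richards [10] constructed a deconvolution estimator on the space of positive definite matrices by dividing by the Helgason-Fourier transform of the error and cutting off the spectrum. For densities of smoothness $\sigma$, they obtained the rates $(\log n)^{-\sigma}$ under Gaussian errors and $(\log n)^{-2\sigma}$ under Wishart errors. Minimax lower bounds were given for Wishart mixtures in [7] and on the hyperbolic plane in [9]. Band-limited functions were treated in [14]. In these papers the error is fixed.

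Each additional error multiplies the transform by a factor less than one, which suggests that recovery ends when the number $t$ of errors reaches the order of $\log n$. This is correct for the cut-off estimator, but we shall show that the shape density can be recovered until $t$ reaches the order of $(\log n)^3$. Between these two orders, and under the assumptions of Section 2, the minimax risk over a Sobolev ball of squared radius $Q$ is asymptotic to

$$Q\left(\frac{\sqrt{m(m-1)}}{4\pi}\,\log\frac{(\log n)^3}{t}\right)^{-2\sigma}.$$

The reason is that the transform of *every* shape density is bounded and holomorphic on a tube over a polytope. The data determine it near a vertex of the polytope, and analytic continuation carries this information back to the spectrum. The constant above comes from the inradius of the polytope.

Several ingredients come from elsewhere. Extrapolation of the transform was used by Meister [12] for compactly supported densities on the line, and the cost of continuation along a strip is described in [18]. Continuation from a small set near the boundary, as in Borwein and Erdélyi [3], produces the same exponent $1/3$ in trace reconstruction [5, 13] and population recovery [15]. In those problems analyticity comes from a restriction on the support, whereas here it comes from curvature. We also use the minimum distance method [21] and Anker's technique for estimating inverse spherical transforms [1, 2].

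## 2 Preliminaries

$\mathcal P_m$: The $m\times m$ positive definite matrices, $m\ge2$.

$\mathcal{SP}_m$: Those of determinant one. With $q=m(m-1)/2$, its dimension is $q+m-1$.

$G$, $K$: The real matrices of determinant $\pm1$, and the orthogonal matrices. They act by $w\mapsto g'wg$.

$\mathrm dk$, $\mathrm d_*w$: The Haar probability measure on $K$, and a $G$-invariant measure on $\mathcal{SP}_m$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are those of $L^2(\mathrm d_*w)$ and $L^1(\mathrm d_*w)$.

$\mathfrak a$: The vectors in $\mathbb R^m$ with sum zero. The inner product is extended *bilinearly* to $\mathfrak a+i\mathfrak a$.

$H(w)\in\mathfrak a$: The logarithms of the eigenvalues of $w$, in decreasing order.

$a(w)\in\mathfrak a$: The vector with entries $\log(|w_j|/|w_{j-1}|)$, where $|w_j|$ is the leading principal minor of order $j$. Weyl's inequalities, applied to the Cholesky factor, give $|a(w)|\le|H(w)|$.

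### The Deconvolution Problem With Many Errors

Throughout, $\mu$ is a known $K$-invariant probability law on $\mathcal{SP}_m$ which has a density and satisfies

$$\int|H(w)|^2\,\mathrm d\mu(w)<\infty.\tag{2.1}$$

Let $X$ have density $f$, and let $\varepsilon_1,\dots,\varepsilon_t$ have law $\mu$, all being independent. Put

$$X_0=X,\qquad X_j=X_{j-1}^{1/2}\,\varepsilon_j\,X_{j-1}^{1/2},\qquad Y=X_t .$$

The factors are ordered as in [7], so that $Y$ has the convolution density $f*\mu^{*t}$.

**The problem:** Knowing $t$, estimate $f$ from independent copies $Y_1,\dots,Y_n$ of $Y$.

### Spherical Functions and Their Tube

Standard facts used in this section can be found in [6, 8, 17]. Let $\delta\in\mathfrak a$ have entries $\delta_j=(m-2j+1)/4$. For $r\in\mathfrak a+i\mathfrak a$, the power function and the zonal spherical function are

$$p_r(w)=e^{\langle r-\delta,\,a(w)\rangle},\qquad h_r(w)=\int_Kp_r(k'wk)\,\mathrm dk .$$

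The function $h_r$ is symmetric in the coordinates of $r$, and $h_\delta=1$.

Let $V$ be the set of rearrangements of $\delta$. Its convex hull $\Pi$ satisfies $\Pi=-\Pi$. Define the tube $\mathcal T=\Pi+i\mathfrak a$. Since $h_r$ is convex in real $r$,

$$|h_r|\le h_{\operatorname{Re}r}\le1,\qquad|\partial_r^\alpha h_r(w)|\le|H(w)|^{|\alpha|},\qquad r\in\mathcal T.\tag{2.2}$$

The support function of $\Pi$ is $S(z)=\max_{v\in V}\langle v,z\rangle$, and its inradius is

$$b=\min_{|z|=1}S(z)=\tfrac14\sqrt{m(m-1)}.\tag{2.3}$$

Indeed, $S(z)=\langle\delta,z\rangle$ on the cone of decreasing vectors, so the minimum is attained on an extreme ray of that cone. These rays are spanned by the projections onto $\mathfrak a$ of $(1,\dots,1,0,\dots,0)$, with $j$ ones. On them, $S(z)/|z|=\frac14\sqrt{mj(m-j)}$.

For a finite measure or integrable function $u$, put

$$\mathcal Gu(r,x)=\int h_r(x^{-1/2}wx^{-1/2})\,\mathrm du(w),\qquad r\in\mathcal T,\ x\in\mathcal{SP}_m .$$

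If $u$ is $K$-invariant, then $\widehat u(r)=\mathcal Gu(r,\mathbf I_m)$ is its zonal spherical transform. Convolution of $K$-invariant measures is commutative, and the product formula for $h_r$ gives

$$\mathcal G(u*\mu)(r,x)=\widehat\mu(r)\,\mathcal Gu(r,x).\tag{2.4}$$

### Inversion, the Laplacian, and Sobolev Classes

The Plancherel density on $\mathfrak a$ is

$$\omega(\xi)=\text{const}\cdot\prod_{j<l}(\xi_j-\xi_l)\tanh\pi(\xi_j-\xi_l).$$

The inverse spherical transform of a symmetric function $\psi$ satisfies

$$\check\psi(w)=\int_{\mathfrak a}\psi(i\xi)h_{-i\xi}(w)\,\omega(\xi)\,\mathrm d\xi,\qquad\|\check\psi\|^2=\int_{\mathfrak a}|\psi(i\xi)|^2\omega(\xi)\,\mathrm d\xi.\tag{2.5}$$

The Laplacian $\Delta$ is normalized as in [10], so that $\Delta h_{i\xi}=(|\delta|^2+|\xi|^2)h_{i\xi}$. For $u\in L^1\cap L^2$, its spectral projection onto $[0,|\delta|^2+T^2]$ is

$$P_Tu(x)=\int_{|\xi|\le T}\mathcal Gu(i\xi,x)\,\omega(\xi)\,\mathrm d\xi.\tag{2.6}$$

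We fix $Q>0$ and $\sigma>\frac12\dim\mathcal{SP}_m$. Let $\mathcal F$ be the class of smooth probability densities with $\|\Delta^{\sigma/2}f\|^2<Q$. It is bounded in $L^2$, because $\Delta\ge|\delta|^2$. The *minimax risk* is

$$R(n,t)=\inf_{\widetilde f}\,\sup_{f\in\mathcal F}\mathbb E\|\widetilde f-f\|^2,$$

where the infimum is over all estimators.

## 3 Deconvolution Density Estimation After Many Errors

Let $\mathcal C$ be the class of sets $\{w:p_r(g'wg)>y\}$, with $r\in\mathfrak a$, $g\in G$ and $y>0$. For probability measures, put

$$D(\nu,\nu')=\sup_{U\in\mathcal C}|\nu(U)-\nu'(U)|.$$

The family $\mathcal C$ is definable in the real exponential field, which is o-minimal [20]. It is therefore a Vapnik-Chervonenkis class [11]. Its indicators are pointwise limits of those of a countable subfamily, so the suprema below are measurable. By [19, Sections 2.6 and 2.14], the empirical law $\nu_n$ of the sample satisfies

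$$\mathbb E\,D(\nu_n,f*\mu^{*t})\le C_m\,n^{-1/2}.\tag{3.1}$$

Fix a sequence that is $L^1$-dense in $\mathcal F$. Let $f^\circ$ be the first of its terms for which $D(\nu_n,f^\circ*\mu^{*t})$ is within $1/n$ of the infimum over the sequence. Convolution is a contraction in $L^1$, so for $f\in\mathcal F$,

$$D(f^\circ*\mu^{*t},f*\mu^{*t})\le2D(\nu_n,f*\mu^{*t})+1/n.\tag{3.2}$$

Put

$$\Lambda=\Lambda(n,t)=\frac{\sqrt{m(m-1)}}{4\pi}\,\log\frac{(\log n)^3}{t}.$$

When $\Lambda>1$, our estimator is

$$f^n=P_Tf^\circ,\qquad T=\Lambda-\sqrt\Lambda .\tag{3.3}$$

We make no claim about its computational cost.

## 4 Rates of Convergence

The assumptions of Section 2 on $m$, $\mu$ and $\sigma$ remain in force.

**Theorem 1.** For a sequence of positive integers $t_n$, we have $R(n,t_n)\to0$ if and only if $t_n=o((\log n)^3)$.

**Theorem 2.** For every $c_0>0$ and $\eta\in(0,1)$ there are $M$ and $n_0$ such that, whenever $n\ge n_0$ and $c_0\log n\le t\le(\log n)^3/M$,

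$$(1-\eta)\,Q\Lambda^{-2\sigma}\le R(n,t)\le\sup_{f\in\mathcal F}\mathbb E\|f^n-f\|^2\le(1+\eta)\,Q\Lambda^{-2\sigma}.$$

In particular, $R(n,t_n)\sim Q\Lambda(n,t_n)^{-2\sigma}$ if $c_0\log n\le t_n=o((\log n)^3)$.

**Example.** The assumptions hold for the Gaussian (heat kernel) law. They also hold for the shape of a Wishart matrix $W_m(N,\mathbf I_m)$, $N>m-1$, since the logarithms of its trace and determinant have all moments. If $t_n\sim(\log n)^\alpha$ with $1\le\alpha<3$, then in both cases

$$R(n,t_n)\sim Q\left(\frac{(3-\alpha)\sqrt{m(m-1)}}{4\pi}\,\log\log n\right)^{-2\sigma}.$$

Neither the Gaussian variance nor the degrees of freedom appear.

**Corollary.** For each sufficiently small $\zeta>0$ there are $c,C>0$ such that, for all large $t$, the least $n$ with $R(n,t)\le\zeta$ lies between $\exp(ct^{1/3})$ and $\exp(Ct^{1/3})$.

### The Cut-off Estimator and the Determinant

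If $\widehat\mu$ has no zeros on $i\mathfrak a$, the estimator of [10], written for shapes, is

$$f^n_{\rm cut}(x)=\int_{|\xi|\le T_n}\widehat\mu(i\xi)^{-t}\,\mathcal G\nu_n(i\xi,x)\,\omega(\xi)\,\mathrm d\xi .$$

**Theorem 3.** Suppose that $t_n\ge c_0\log n$ for some $c_0>0$.

(i) No deterministic choice of $T_n$ gives $\sup_{f\in\mathcal F}\mathbb E\|f^n_{\rm cut}-f\|^2\to0$.

(ii) In the corresponding problem on the whole of $\mathcal P_m$, with Gaussian errors and $\sigma>\frac12\dim\mathcal P_m$, the minimax risk stays bounded away from zero.

In the proofs we write

$$L=\log n,\qquad A=L^{3/2}t^{-1/2},\qquad\text{so that}\qquad\Lambda=\frac{2b}{\pi}\log A .$$

In Sections 5 and 6, $(n,t)$ is in the range of Theorem 2. Positive constants $c,C$ may change from line to line, but do not depend on $n$, $t$, $M$ or $f$.

## 5 Proof of the Upper Bound

Give the strip $x_0<\operatorname{Re}z<x_0+W$ its hyperbolic metric,

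$$\frac{\pi\,|\mathrm dz|}{W\sin\big(\pi(\operatorname{Re}z-x_0)/W\big)}.$$

**Lemma 1.** Let $F$ be holomorphic on the strip, with $|F|\le1$. Suppose that $|F|\le e^{-B}$, $B>0$, on a real segment with endpoint $z_0$ and hyperbolic length at least $\log2$. Then, for an absolute constant $c$,

$$|F(z)|\le\exp\big(-cB\,e^{-\operatorname{dist}(z,z_0)}\big).$$

*Proof.* The segment is a geodesic. Map the strip conformally onto the unit disc so that $z_0$ goes to $0$ and the image of the segment contains $[0,1/3]$.

The harmonic measure of $[0,1/3]$ in the slit disc, extended by $1$ on the slit, has a positive minimum on $|z|\le1/2$. Comparison with $\log(1/|z|)$ on the remaining annulus shows that it is everywhere at least $c(1-|z|)\ge c\,e^{-\operatorname{dist}(z,0)}$. Now apply the two-constants theorem [16]. ∎

**Lemma 2.** Let $f_1,f_2$ be densities with $D(f_1*\mu^{*t},f_2*\mu^{*t})\le n^{-1/4}$, and let $u=f_1-f_2$. Then for all $x\in\mathcal{SP}_m$ and $\xi\in\mathfrak a$,

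$$|\mathcal Gu(i\xi,x)|\le2\exp\big(-cA\,e^{-\pi|\xi|/(2b)}\big).$$

*Proof.* Fix $x$ and put $F(r)=\frac12\mathcal Gu(r,x)$. By (2.2), $|F|\le1$ on $\mathcal T$.

*Near a vertex.* Let $r$ be real with $2r-\delta\in\Pi$. For $y>0$ we have

$$0\le p_r-\min(p_r,y)\le p_r^2/y=p_{2r-\delta}/y .$$

Evaluate these functions at $g'wg$, where $g=x^{-1/2}k$. The level sets of $p_r(g'wg)$ belong to $\mathcal C$. Hence the integrals of $\min(p_r,y)$ against $f_1*\mu^{*t}$ and $f_2*\mu^{*t}$ differ by at most $yn^{-1/4}$. Averaging over $k$ and using (2.2) and (2.4),

$$2\,\widehat\mu(r)^t\,|F(r)|\le yn^{-1/4}+\widehat\mu(2r-\delta)^t/y .$$

The best choice of $y$ gives

$$|F(r)|\le n^{-1/8}\big(\widehat\mu(2r-\delta)/\widehat\mu(r)^2\big)^{t/2}.$$

By (2.1) and (2.2), $\log\widehat\mu$ has bounded second derivatives along segments in $\Pi$. It vanishes at $\delta$, and therefore

$$|F(r)|\le\exp\big(-L/8+Ct|r-\delta|^2\big).\tag{5.1}$$

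*From the vertex to the center.* Let $r_0\in\mathfrak a$ with $|r_0|\le b/2$. By (2.3), the function $z\mapsto F(\delta+z(r_0-\delta))$ is holomorphic and bounded by $1$ on the strip $0<\operatorname{Re}z<1+b/(4|\delta|)$.

Put $\tau=c(L/t)^{1/2}$. For small enough $c$ we have $\tau\le1/4$, and (5.1) bounds the function by $e^{-L/16}$ on $[\tau,2\tau]$. This segment has hyperbolic length at least $\log2$, and $\operatorname{dist}(\tau,1)\le\log(1/\tau)+C$. Lemma 1 gives

$$|F(r_0)|\le e^{-cL\tau}\le e^{-cA}.$$

*From the center to the spectrum.* For a unit vector $\theta\in\mathfrak a$, apply Lemma 1 to $z\mapsto F(z\theta)$ on $|\operatorname{Re}z|<b$. The segment $[0,b/2]$ has length $\log(1+\sqrt2)$, and $\operatorname{dist}(0,iy)=\pi|y|/(2b)$. ∎

We now bound the risk of (3.3). Let $u=f^\circ-f$. By orthogonality,

$$\|f^n-f\|^2=\|P_Tu\|^2+\|f-P_Tf\|^2\le\|P_Tu\|^2+QT^{-2\sigma}.$$

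By (3.1), (3.2) and Markov's inequality, Lemma 2 applies outside an event of probability at most $Cn^{-1/4}$. When it applies, (2.6) gives

$$\|P_Tu\|^2=\int u\,P_Tu\,\mathrm d_*w\le2\sup_x|P_Tu(x)|\le C\Lambda^{q+m-1}\exp\big(-c\,e^{\pi\sqrt\Lambda/(2b)}\big).$$

On the exceptional event, $\|P_Tu\|^2\le C$. Since $\Lambda\le C\log\log n$, both contributions are an arbitrarily small fraction of $\Lambda^{-2\sigma}$ once $M$ and $n$ are large. Finally, $T/\Lambda\to1$ as $M\to\infty$. This proves the upper bound in Theorem 2. ∎

## 6 Proof of the Lower Bound

We shall construct a perturbation whose spectrum lies near $|\xi|=\Lambda$ and whose transform is extremely small near every vertex of $\Pi$.

### A Bound for the Inverse Transform

We use three known facts.

(a) In polar coordinates, $\mathrm d_*w$ has density proportional to $\prod_{j<l}\sinh\frac12(H_j-H_l)$, which is at most $e^{2S(H)}$.

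(b) Harish-Chandra's estimate [6, Section 4.6] states that $h_0(w)\le C(1+|H(w)|)^qe^{-S(H(w))}$.

(c) Suppose that $F\in C_c^\infty(\mathfrak a)$ is symmetric and vanishes where $S>s$, and that $\psi(r)=\int F(z)e^{\langle r,z\rangle}\mathrm dz$. Then $\check\psi(w)=0$ whenever $S(H(w))>s$. This is the support theorem for the Abel transform; see [1, 2].

Define

$$\Omega(w)=\big(1+S(H(w))\big)^{-m}e^{-2S(H(w))}.$$

This function is bounded, and it is integrable by (a). Fix an even integer $J\ge q+2m$.

**Lemma 3.** Let $\psi$ be symmetric and holomorphic near $\mathcal T$, and let $\psi$ and all its derivatives be rapidly decreasing on $\mathcal T$. Put

$$[\psi]=\max_{|\alpha|\le J}\int_{\mathfrak a}(1+|\xi|)^q\,|\partial^\alpha\psi(\delta+i\xi)|\,\mathrm d\xi .$$

Then $|\check\psi|\le C[\psi]\,\Omega$, and the spherical transform of $\check\psi$ equals $\psi$ on $\mathcal T$.

*Proof.* Write $\psi(i\xi)=\int F(z)e^{i\langle\xi,z\rangle}\mathrm dz$. Consider the algebra of functions on $\mathfrak a$ whose Fourier transforms are integrable against $(1+|\xi|)^q$, with the corresponding submultiplicative norm. Shifting the contour to $v+i\mathfrak a$ and using symmetry shows that, for each $v\in V$, the function

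$$(1+|z|^2)^{J/2}e^{\langle v,z\rangle}F(z)$$

has norm at most $C[\psi]$.

Take a partition of unity $\sum_y\chi(z-y)=1$, where $\chi\in C_c^\infty(\mathfrak a)$ and $y$ runs over a lattice. Given $y$, choose $v$ with $\langle v,y\rangle=S(y)$. The function $\chi(z-y)e^{-\langle v,z\rangle}(1+|z|^2)^{-J/2}$ has norm at most $Ce^{-S(y)}(1+|y|)^{-J}$.

Let $\psi_y$ be the Laplace transform of the average of $\chi(z-y)F(z)$ over permutations of $z$. Multiplying the two bounds,

$$\int|\psi_y(i\xi)|\,\omega(\xi)\,\mathrm d\xi\le C[\psi]\,e^{-S(y)}(1+|y|)^{-J}.$$

Thus $\check\psi=\sum_y\check\psi_y$. Put $s=S(H(w))$. By (c), only terms with $S(y)\ge s-C$ contribute at $w$. Since $|h_{-i\xi}|\le h_0$,

$$|\check\psi(w)|\le C[\psi]\,h_0(w)\,e^{-s}(1+s)^{m-1-J},$$

and (b) gives the first claim. The transform of $\check\psi$ equals $\psi$ on $i\mathfrak a$ by inversion, and hence on $\mathcal T$ by analytic continuation and continuity. ∎

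### Truncating the Error

Write $\mu=(1-\beta)\mu_1+\beta\mu_2$, where $\mu_1$ is $\mu$ conditioned on a large ball about $\mathbf I_m$. Choose the ball so that $(2\sqrt\beta)^{c_0}\le e^{-3}$. The probability that fewer than $t/2$ of the errors come from $\mu_1$ is at most $2^t\beta^{t/2}\le n^{-3}$. By commutativity, with $t'=\lceil t/2\rceil$,

$$\|u*\mu^{*t}\|_1\le\|u*\mu_1^{*t'}\|_1+n^{-3}\|u\|_1,\qquad u\in L^1.\tag{6.1}$$

The function $\xi\mapsto\widehat\mu_1(\delta+i\xi)$ is the characteristic function of $a(w)$ under $\mu_1$, and this random vector has a density on $\mathfrak a$. The modulus of the function is therefore at most $e^{-9/c_0}$ outside some ball, and at most $e^{-c|\xi|^2}$ inside it. So there is a constant $C_1$ such that

$$|\widehat\mu_1(\delta+i\xi)|^{t/3}\le n^{-3}\quad\text{for }|\xi|\ge\tau,\qquad\text{where now }\tau=C_1(L/t)^{1/2}.\tag{6.2}$$

Note that $\tau$ is bounded above.

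### The Perturbing Function

Fix $\eta\in(0,1)$. By (2.3), we may choose $\theta\in\mathfrak a$ with distinct coordinates such that

$$S(\theta)<\frac\pi2,\qquad|\theta|>(1-\eta)\frac{\pi}{2b}.$$

Put $E(r)=e^{i\langle r,\theta\rangle}$. For $r\in\mathcal T$ with imaginary part $\xi$,

$$|E(r)|=e^{-\langle\xi,\theta\rangle},\qquad\operatorname{Re}E(r)\ge c|E(r)|.$$

For $v\in V$, let $\ell_v(r)=\langle v,v-r\rangle$. The vertices lie on a sphere, so $\operatorname{Re}\ell_v\ge0$ on $\mathcal T$, with equality only if $\operatorname{Re}r=v$. Define

$$B(r)=\sum_{v\in V}\frac{e^{\langle r-v,\,r-v\rangle}}{\ell_v(r)+\tau},\qquad\Theta(r)=\prod_{v\in V}\ell_v(r)^{2J}.$$

With constants $C_2,C_3$ to be chosen, put

$$A'=C_3L\tau=C_1C_3A,\qquad\xi_0=\frac{\log A'}{|\theta|^2}\,\theta,$$

$$\phi(r)=\frac{\Theta(r)}{\Theta(i\xi_0)}\exp\Big(\langle r-i\xi_0,r-i\xi_0\rangle-A'\big(C_2E(r)+B(r)\big)\Big).$$

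The term $B$ makes $\phi$ small near the vertices, $E$ offsets the negative real part of $B$, and $\Theta$ controls derivatives. For fixed $n$ and $t$, the function $\phi$ is holomorphic near $\mathcal T$ and rapidly decreasing on $\mathcal T$, together with its derivatives. Also, $|\xi_0|\to\infty$ as $M\to\infty$.

**Lemma 4.** The constants $C_2,C_3$ can be chosen so that, for $v\in V$ and $|\alpha|\le J$,

$$|\partial^\alpha\phi(v+i\xi)|\le Ce^{-|\xi-\xi_0|^2/2}\times\begin{cases}n^{-3},&|\xi|\le\tau,\\1,&|\xi|>\tau.\end{cases}\tag{6.3}$$

Moreover, $|\phi(i\xi)|\le Ce^{-|\xi-\xi_0|^2/2}$ for all $\xi$, and $|\phi(i\xi)|\ge c$ for $|\xi-\xi_0|\le1$.

*Proof.* Let $r=v+i\xi$. The term of $B$ indexed by $v$ is

$$B_v=\frac{e^{-|\xi|^2}}{\tau-i\langle v,\xi\rangle}.$$

Its real part is nonnegative, and is at least $c/\tau$ when $|\xi|\le\tau$. The other terms are bounded by $Ce^{-|\xi|^2}\le C|E|$. So for large $C_2$,

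$$\operatorname{Re}(C_2E+B)\ge|E|+\operatorname{Re}B_v .$$

Put $\kappa=\min(1,|\ell_v(r)|)$. By continuity we may assume $\kappa>0$. Any fixed polynomial times $e^{-|\xi|^2}$ is $O(|E|)$, so the derivatives of $C_2E+B$ of order $j\ge1$ are at most

$$C|E|\kappa^{-j-1}\le C|E|\kappa^{-2j}.$$

Hence the derivatives of $\exp(-A'(C_2E+B))$ of order $j\le J$ are at most

$$C\kappa^{-2j}(1+A'|E|)^j\,e^{-A'|E|-A'\operatorname{Re}B_v}\le C\kappa^{-2j}e^{-A'\operatorname{Re}B_v}.$$

For every $v'\in V$ we have $|\ell_{v'}(i\xi_0)|\ge|\delta|^2$, and therefore

$$|\ell_{v'}(r)/\ell_{v'}(i\xi_0)|\le C(1+|\xi-\xi_0|).$$

For $v'=v$ this holds with an extra factor $\kappa$. Thus the derivatives of $\Theta(r)/\Theta(i\xi_0)$ of order $l\le J$ are at most $C\kappa^{2J-l}(1+|\xi-\xi_0|)^C$.

In Leibniz's rule $j+l\le J$, so no negative power of $\kappa$ remains. The Gaussian factor in $\phi$ absorbs the powers of $1+|\xi-\xi_0|$. When $|\xi|\le\tau$ we have $A'\operatorname{Re}B_v\ge cC_3L$, with $c$ independent of $C_3$. Taking $C_3$ large gives (6.3).

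At $r=i\xi$, every term of $B$ is $O(|E|)$. After increasing $C_2$ if necessary, the stated upper bound follows in the same way. If $|\xi-\xi_0|\le1$, then $A'|E|=e^{-\langle\xi-\xi_0,\theta\rangle}\le C$ and $|\Theta(i\xi)/\Theta(i\xi_0)|\ge c$. This gives the lower bound. ∎

Let $\psi(r)$ be the sum of $\phi$ over the $m!$ rearrangements of $r$. Then $\psi(\delta)=0$ and $[\psi]\le C|\xi_0|^q$. By Lemma 3,

$$\int\check\psi\,\mathrm d_*w=0,\qquad|\check\psi|\le C|\xi_0|^q\,\Omega.\tag{6.4}$$

The function $\widehat\mu_1$ is entire, with bounded derivatives on $\mathcal T$. For large $n$, the derivatives of $\widehat\mu_1^{\,t'}$ of order at most $J$ are therefore bounded there by $Ct^J|\widehat\mu_1|^{t/3}$. Apply Lemma 3 to $\psi\,\widehat\mu_1^{\,t'}$, using (6.3) for $|\xi|\le\tau$ and both (6.2) and (6.3) for $|\xi|>\tau$. We obtain

$$\|\check\psi*\mu_1^{*t'}\|_1\le C|\xi_0|^q\,t^Jn^{-3}.\tag{6.5}$$

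Since $\theta$ has distinct coordinates, the rearrangements of $\xi_0$ are far apart for large $M$, and $\omega\ge c|\xi_0|^q$ on the unit ball about $\xi_0$. Also, since $\sigma>1$,

$$\big|(|\delta|^2+|\xi|^2)^{\sigma/2}-|\xi_0|^\sigma\big|\le C|\xi_0|^{\sigma-1}(1+|\xi-\xi_0|)^\sigma .$$

Lemma 4 and (2.5) now give

$$\|\check\psi\|\ge c|\xi_0|^{q/2},\qquad\big\|(\Delta^{\sigma/2}-|\xi_0|^\sigma)\check\psi\big\|\le C|\xi_0|^{\sigma-1+q/2}.\tag{6.6}$$

Take whichever of $\operatorname{Re}\check\psi$ and $\operatorname{Im}\check\psi$ has the larger norm, and rescale it to a function $u$ with

$$\|u\|=(1-\eta)\sqrt Q\,|\xi_0|^{-\sigma}.$$

Recall that $\sigma>q/2$ and $t\le L^3$. For large $M$ and $n$, (6.1) and (6.4)–(6.6) show that $u$ has integral zero and satisfies

$$|u|\le C|\xi_0|^{q/2-\sigma}\Omega,\qquad\|\Delta^{\sigma/2}u\|\le(1-\eta/2)\sqrt Q,\qquad\|u*\mu^{*t}\|_1\le n^{-2}.\tag{6.7}$$

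### The Two Densities

Let $f_0=e^{-s\Delta}\Omega/\|\Omega\|_1$, where $s$ is fixed and so large that $\|\Delta^{\sigma/2}f_0\|<\eta\sqrt Q/2$. This is a smooth density. The heat kernel is positive and $\log\Omega$ is Lipschitz for the invariant metric, so $f_0\ge c\,\Omega$. By (6.7), both $f_\pm=f_0\pm u$ belong to $\mathcal F$ when $M$ is large.

The laws of the sample under $f_+$ and $f_-$ are at total variation distance at most $1/n$. Every estimator satisfies

$$\|\widetilde f-f_+\|^2+\|\widetilde f-f_-\|^2\ge2\|u\|^2 .$$

Integrating against the minimum of the two laws gives $R(n,t)\ge(1-1/n)\|u\|^2$. This two-point route to an exact constant is familiar from Euclidean deconvolution with dominating bias [4]. Since $|\xi_0|\le(\Lambda+C)/(1-\eta)$,

$$R(n,t)\ge(1-1/n)(1-\eta)^{2+2\sigma}\,Q\,(\Lambda+C)^{-2\sigma}.$$

As $\eta$ was arbitrary, this completes the proof of Theorem 2. ∎

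## 7 Proofs of the Remaining Results

*Proof of Theorem 1 and the Corollary.* The statistician can discard observations or add errors. Hence $R(n,t)$ is nonincreasing in $n$ and nondecreasing in $t$. Take $M$ from Theorem 2 with $c_0=1$ and $\eta=1/2$.

If $t_n=o(L^3)$, the upper bound at $t=\max(t_n,\lceil L\rceil)$ shows that $R(n,t_n)\to0$. Otherwise, for some $M'\ge M$, we have $t_n\ge L^3/M'$ along a subsequence. At $t=\lfloor L^3/M'\rfloor$ the quantity $\Lambda$ is bounded, so the lower bound keeps $R(n,t_n)$ away from zero along that subsequence.

For the Corollary, take $n=\lceil\exp((M't)^{1/3})\rceil$ with $t$ large. When $M'=M$, the risk exceeds a positive constant, and we take $\zeta$ below it. When $M'$ is large enough in terms of $\zeta$, the risk is at most $\zeta$. ∎

*Proof of Theorem 3.* (i) By (2.4), the mean of $f^n_{\rm cut}$ is $P_{T_n}f$. By (2.5), its risk is

$$\|f-P_{T_n}f\|^2+\frac1n\Big(\int_{|\xi|\le T_n}|\widehat\mu(i\xi)|^{-2t_n}\omega(\xi)\,\mathrm d\xi-\|P_{T_n}f\|^2\Big).$$

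The class $\mathcal F$ contains a heat kernel, whose transform never vanishes. Uniform consistency would therefore force $T_n\to\infty$. By the Riemann-Lebesgue lemma, $|\widehat\mu(i\xi)|\le e^{-1/c_0}$ on some fixed open ball. The integral would then be at least $cn^2$ for large $n$, and the risk would diverge.

(ii) With $z=m^{-1/2}\log|w|$, the space $\mathcal P_m$ is the Riemannian product $\mathcal{SP}_m\times\mathbb R$. Accordingly, $t$ Gaussian errors act separately on the two factors. On the second they act by the Fourier multiplier $e^{-\gamma ty^2}$, for a fixed $\gamma>0$.

Let $\varphi$ be a Schwartz density on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$. Choose $y_0>1$ with $\gamma c_0(y_0-1)^2\ge3$, and put

$$f_\pm(w,z)=f_1(w)\,\varphi(z)\,(1\pm\epsilon\cos y_0z).$$

Here $f_1$ is the heat kernel on $\mathcal{SP}_m$ at a large fixed time, and $\epsilon>0$ is small and fixed. These are two distinct densities in the Sobolev ball on $\mathcal P_m$.

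On the line, the $L^1$ norm of a function is bounded by a constant times the sum of the $L^2$ norms of its Fourier transform and the derivative of that transform. After $t_n$ errors, the $L^1$ distance between the two densities is therefore at most

$$C(1+t_n)\,e^{-\gamma t_n(y_0-1)^2}=o(1/n).$$

The two-point argument of Section 6 finishes the proof. ∎
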